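# Sharp Separation Thresholds for Adaptation to Kernel Regularity in Kernelised Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

No kernelised bandit algorithm is minimax optimal on two RKHS balls of different regularity (Liu and Singh, 2023). The rough functions that prove this lie extremely close to the smooth ball. We determine how far away they can be taken. If an algorithm has regret $R$ on the smooth ball, we show that it pays the full price of adaptation on a function at $L_2$ distance of order $R^{-1/2}$ from that ball, polynomially farther than in the existing construction. For Matérn kernels this is sharp: a polylogarithmic factor farther out, the price disappears.

The threshold is not determined by the Fourier decay rate $s$ of the kernel. We construct a kernel whose Fourier transform is within an arbitrarily small relative error of the Matérn one and whose threshold is $R^{-2s/(4s+d)}$, up to logarithms. No kernel with that decay rate is worse. We also find the worst thresholds over general Sobolev and Hölder norms. The results hold on the interval and on the torus of any dimension $d$.

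## 1 Introduction

In a kernelised bandit problem, a learner maximises an unknown function from noisy evaluations and is charged for each suboptimal query. If the function lies in a known ball of the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel, the minimax regret over $T$ rounds is $\tilde\Theta(T^{\beta(\nu)})$, where
$$\beta(\nu)=\frac{\nu+d}{2\nu+d}.$$

Liu and Singh (2023) showed that not knowing $\nu$ is costly. Take a rough ball $\mathcal F_1$ and a smooth ball $\mathcal F_2$, with regularities $\nu_1<\nu_2$. They proved, for $d=1$, half-integer regularities and suitable radii, that regret $R$ on $\mathcal F_2$ forces regret of order
$$T\,R^{-\nu_1/(\nu_1+d)}\tag{1}$$
on $\mathcal F_1$. They also showed that CORRAL attains this rate, so the exponent in (1) cannot be improved.

What can be improved is the set of functions on which (1) is incurred. Their hard functions are within $L_2$ distance $O(R^{-(\nu_1+1/2)/(\nu_1+1)})$ of $\mathcal F_2$, so the smooth model is only barely wrong. We ask how wrong it can be while the learner still pays (1).

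Our contributions are the following.

1. We prove that (1) persists, with no loss in its order, at distance $cR^{-1/2}$ from $\mathcal F_2$. This holds for all real regularities and all radii.
2. For Matérn kernels, we show that minimax adaptation is possible beyond distance $R^{-1/2}\,\mathrm{polylog}\,T$. The main step is a sequential test of membership in a Matérn ball that works at the parametric rate. We obtain the sharp threshold in every $L_q$ with $2\le q\le\infty$.
3. We construct an arbitrarily small perturbation of the Matérn spectrum for which (1) persists polynomially farther out, and we prove that it is extremal. Thus Fourier decay, which determines the price of adaptation, does not determine where the price is paid.
4. RKHS, Sobolev and Hölder balls share the lower bound (1), but we show that their worst-case thresholds are all different.

**Table 1.** The $L_2$ threshold is $R^{-\chi^*}$ up to logarithmic factors. Here $s_2=\nu_2+d/2$.

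| Smooth ball $\mathcal F_2$ | $\chi^*$ | Lower bound | Upper bound |
|---|---|---|---|
| Matérn-$\nu_2$ kernel | $1/2$ | Theorem 2 | Theorem 5 |
| Worst kernel with Fourier decay rate $s_2$ | $2s_2/(4s_2+d)$ | Theorem 3 | Theorem 5 |
| Worst equivalent norm on the Sobolev space $H^{s_2}$ | $s_2/(2s_2+d)$ | Theorem 7 | Theorem 7 |
| Worst equivalent norm on the Hölder space $C^{\nu_2}$ | $\nu_2/(2\nu_2+d)$ | Theorem 7 | Theorem 7 |

Sections 2 and 3 give the background and the setting. Section 4 states the lower bounds and Section 5 the matching upper bounds. Section 6 treats Sobolev and Hölder balls, and Section 7 lists what remains open. Complete proofs are in the appendices.

## 2 Related Work

**Adaptivity in continuum-armed bandits.** Locatelli and Carpentier (2018) proved the impossibility of adapting to a Hölder exponent, and Hadiji (2019) found the attainable rates. Liu and Singh (2023) carried the lower bound to RKHSs through norm equivalence with Sobolev spaces. Our hidden peak is taken from these works. Adaptation is known to become possible if the optimal value is given (Locatelli and Carpentier, 2018) or under self-similarity (Gur et al., 2022; Cai and Pu, 2022). We know of no earlier bandit threshold in terms of distance from the smooth class.

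**Kernelised bandits with a known kernel.** Rates for Matérn kernels follow from Valko et al. (2013), Scarlett et al. (2017) and Vakili et al. (2021). Ma and Scarlett (2026) give a lower bound for general kernels. Maran and Szepesvári (2026) control misspecification through Lebesgue constants of spectral smoothers, and show that these can be large for Fourier-diagonal kernels. A mean-square Lebesgue constant also governs our test. Our negative result applies to all algorithms, and to a kernel that is norm equivalent to a Matérn kernel.

**Separation and testing.** Removing a neighbourhood of the smoother ball is an idea from the theory of adaptive confidence sets (Hoffmann and Nickl, 2011; Bull and Nickl, 2013). In the white noise model with $d=1$, the associated test has $L_2$ rate $n^{-2s_1/(4s_1+1)}$, where $s_1$ is the Sobolev order of the alternative (Carpentier, 2015; Gutzeit, 2019). Like those works, we estimate energies in frequency bands. Choosing the queries sequentially improves the rate to $\tilde O(n^{-1/2})$ for Matérn balls.

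Blanchard et al. (2018) show that passive testing rates depend on the shape of a convex null hypothesis. Query-based tests and distance estimates for Lipschitz functions appear in Berman et al. (2014) and Backurs et al. (2020).

## 3 Problem Setting

**Problem formulation.** The domain $\mathcal X$ is either $[0,1]$, with $d=1$, or the torus $\mathbb T^d=[0,1)^d$. In round $t\le T$ the learner chooses $x_t$ and observes $f(x_t)$ plus independent $N(0,1)$ noise. The horizon is known, and
$$\mathrm{Reg}_T(f)=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big).$$

**Kernels.** Write $\hat\kappa(\omega)=\int\kappa(x)e^{-i\omega\cdot x}dx$. A kernel has *Fourier decay rate* $s>d/2$ if $\hat\kappa(\omega)\asymp(1+|\omega|^2)^{-s}$. On the interval the kernel is $\kappa(x-x')$, with $\kappa\in L_1(\mathbb R)$. On the torus it is $\sum_{n\in\mathbb Z^d}\hat\kappa(2\pi n)e^{2\pi in\cdot(x-x')}$. In both cases the RKHS is norm equivalent to $H^s(\mathcal X)$.

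The Matérn-$\nu$ kernel has $\hat\kappa_\nu(\omega)=c_\nu(a_\nu^2+|\omega|^2)^{-s}$, with $s=\nu+d/2$ and $c_\nu,a_\nu>0$.

**Separated pairs.** Fix $0<\nu_1<\nu_2$ and put $s_i=\nu_i+d/2$. A *pair* consists of closed centred balls $\mathcal F_1,\mathcal F_2$ of arbitrary positive radii. Their norms are equivalent either to those of $H^{s_1},H^{s_2}$ or to those of $C^{\nu_1},C^{\nu_2}$. For integer $\nu$, $C^\nu$ means $C^{\nu-1,1}$. Let $\mathrm{dist}_q$ denote distance in $L_q(\mathcal X)$, and set
$$\mathcal F_1^q(\rho)=\{f\in\mathcal F_1:\ \mathrm{dist}_q(f,\mathcal F_2)\ge\rho\}.$$

Constants $c,C$ may depend on the pair, $d$ and $q$, but not on $R$ or $T$. The symbols $\tilde O,\tilde\Omega$ also hide powers of $\log T$. Regret $\tilde O(T^{\beta(\nu_i)})$ is attainable on $\mathcal F_i$ alone (Valko et al., 2013; Vakili et al., 2021; Liu et al., 2021).

## 4 Main Result: Adaptivity Lower Bounds under Separation

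**Definition 1.** The price of adaptation *persists at $L_q$ separation $\rho(R)$* if there are $c,R_0>0$ with the following property. Whenever $R_0\le R\le T^{\beta(\nu_1)}$, every algorithm with $\sup_{f\in\mathcal F_2}\mathrm{Reg}_T(f)\le R$ satisfies
$$\sup_{f\in\mathcal F_1^q(c\rho(R))}\mathrm{Reg}_T(f)\ \ge\ c\,T\,R^{-\nu_1/(\nu_1+d)}.$$

Larger values of $R$ are of no interest, because (1) is then below the minimax rate of $\mathcal F_1$.

### 4.1 A Lower Bound for Every Pair

**Theorem 2.** For every pair and every $q\in[2,\infty]$, the price of adaptation persists at $L_q$ separation
$$\rho_q(R)=R^{-(\nu_1+d/q)/(2\nu_1+d)}.$$
In particular, it persists at $L_2$ separation $R^{-1/2}$.

### 4.2 A Stronger Lower Bound for a Perturbed Matérn Kernel

**Theorem 3.** For every $\nu_2>0$ and $\delta\in(0,1)$, there is a translation-invariant kernel with
$$(1-\delta)\hat\kappa_{\nu_2}\le\hat\kappa\le(1+\delta)\hat\kappa_{\nu_2}$$
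such that the following holds. For every pair in which $\mathcal F_2$ is a ball of its RKHS, the price of adaptation persists at $L_2$ separation
$$\big(R\sqrt{\log R}\big)^{-2s_2/(4s_2+d)}.$$

The kernel does not depend on $R$, $T$, $\nu_1$ or the radii.

### 4.3 Proof Sketch

In earlier constructions, one narrow peak both causes the regret and moves the function out of $\mathcal F_2$. We give these two jobs to different perturbations. The peak stays in a nearly optimal region. The second perturbation, which creates the separation, sits in a region where every query costs a constant. An algorithm with regret $R$ can afford only $O(R)$ queries there, so it suffices to hide this perturbation from $O(R)$ adaptive queries.

For Theorem 2, one bump at a random location is enough. For Theorem 3, we use Rudin–Shapiro signs to add weak long-range interactions to the RKHS norm. An array of bumps with independent Gaussian heights then lies inside the ball. An array with slightly correlated heights lies outside it. The correlations are too diffuse to detect, as in the classical query lower bound for Forrelation (Aaronson and Ambainis, 2015). Lemma 9 is a version of that bound for noisy queries.

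## 5 Upper Bounds of Adaptive Algorithms

### 5.1 Testing Membership in an RKHS Ball

Fix $A>0$. An *$(\varepsilon,\eta)$-test* for $\mathcal F_2$ makes noisy queries to a measurable $f$ with $|f|\le A$. With probability at least $1-\eta$, it accepts if $f\in\mathcal F_2$ and rejects if $\mathrm{dist}_2(f,\mathcal F_2)\ge\varepsilon$. The alternative need not be smooth.

**Theorem 4.** Let $\varepsilon,\eta\in(0,1/2)$. There is an $(\varepsilon,\eta)$-test with at most
$$C\varepsilon^{-1/\chi^*}\log^C(1/\varepsilon)\log(1/\eta)$$
queries, where $C$ may depend on $A$, in each of the following cases:

- (a) $\mathcal F_2$ is a Matérn-$\nu_2$ ball, and $\chi^*=1/2$.
- (b) $\mathcal F_2$ is an RKHS ball of any kernel with Fourier decay rate $s_2$, and $\chi^*=2s_2/(4s_2+d)$.

### 5.2 Testing Followed by a Base Algorithm

**Theorem 5.** Let $\mathcal F_2$ and $\chi^*$ be as in Theorem 4. For $i=1,2$, let $\mathcal A_i$ be an algorithm with regret at most $U_i$ on $\mathcal F_i$. For large $T$ and $\sqrt T\le R\le T$, a single algorithm has
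$$\sup_{f\in\mathcal F_2}\mathrm{Reg}_T(f)\le U_2+R,\qquad \sup_{f\in\mathcal F_1^2(\rho)}\mathrm{Reg}_T(f)\le U_1+R,$$
where $\rho=R^{-\chi^*}\log^CT$. In the Matérn case, the second bound also holds on $\mathcal F_1^q(\rho_q(R)\log^CT)$ for every $q\in[2,\infty]$.

**Corollary 6.** Let $\mathcal F_2$ be a Matérn ball, with $\chi^*=1/2$, or a ball for the kernel of Theorem 3, with $\chi^*=2s_2/(4s_2+d)$. Let $\beta(\nu_2)\le\beta<\beta(\nu_1)$ and $\rho=T^{-\beta\chi}$. Consider algorithms with regret $\tilde O(T^\beta)$ on $\mathcal F_2$.

- If $\chi>\chi^*$, all of them have worst-case regret $\tilde\Omega(T^{1-\beta\nu_1/(\nu_1+d)})$ on $\mathcal F_1^2(\rho)$.
- If $\chi<\chi^*$, one of them has regret $\tilde O(T^{\beta(\nu_1)})$ on $\mathcal F_1^2(\rho)$.

Thus there is no range of exponents $\chi$ in which only part of the price is paid.

For example, take $d=1$, $\nu_1=1/2$, $\nu_2=3/2$ and $\rho=T^{-0.3}$. With the Matérn kernel, the minimax rates $T^{5/8}$ and $T^{3/4}$ are attained together. After a change of at most one percent in its Fourier transform, regret $\tilde O(T^{5/8})$ on the smooth ball forces regret $\tilde\Omega(T^{19/24})$ on the separated rough class.

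## 6 Connection with Sobolev and Hölder Balls

Liu and Singh (2023) observe that the adaptivity lower bound has the same form in RKHSs, Sobolev spaces and Hölder spaces. That comparison is unaffected by passing to an equivalent norm. Theorem 3 shows that the threshold is affected, so we ask for its worst value in each space.

**Theorem 7.** Consider $H^{s_2}$ with $\alpha=s_2$, or $C^{\nu_2}$ with $\alpha=\nu_2$. Put $\chi^*=\alpha/(2\alpha+d)$.

- (a) For a ball $\mathcal F_2$ of any equivalent norm, the conclusion of Theorem 4 and the $L_2$ conclusion of Theorem 5 hold with this $\chi^*$.
- (b) There is an equivalent norm whose unit ball $\mathcal F_2$ has the following property. In every pair $(\mathcal F_1,\mathcal F_2)$, the price of adaptation persists at $L_2$ separation $R^{-\chi^*}$.

The gap between the second and third rows of Table 1 comes from the inner product. A Hilbert norm can be tested through quadratic statistics, whereas the norm in (b) is as hard to test as a function in the smooth ball is to estimate.

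## 7 Discussion

We measure separation from the same ball on which regret $R$ is required. The last three rows of Table 1 are statements about this formulation. If separation is instead measured from a sufficiently large constant multiple of $\mathcal F_2$, every RKHS or Sobolev ball has exponent $1/2$. Indeed, a Matérn ball then fits between the two balls, and the distance bound in the proof of Theorem 2 is unchanged.

Three questions remain open.

- We do not determine the logarithmic factors.
- We do not treat the cube with $d\ge2$, where Lemma 11 would need a new boundary argument.
- For the standard Hölder norm, we only place the exponent between $\nu_2/(2\nu_2+d)$ and $1/2$.

## A AUXILIARY

Throughout, $s=s_2$. Let $\mathbb G=\mathbb R$ if $\mathcal X$ is the interval, and $\mathbb G=\mathbb T^d$ otherwise. For vectors, $|\cdot|$ is the Euclidean norm.

### A.1 Arrays of Bumps

Let $r=\lceil s\rceil+1$. Let $\psi=(-\nabla^2)^r\psi_0$, where $\psi_0$ is smooth, even, supported in $[-1/8,1/8]^d$ and scaled so that $\|\psi\|_\infty=1$.

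For a power of two $h\le1/16$, put $N=1/(8h)$ and $M=N^d$. For $i\in\{0,\dots,N-1\}^d$, put $z_i=\frac7{16}\mathbf 1+hi$. For $\theta\in\mathbb R^M$, define
$$F_\theta(x)=\sum_i\theta_i\,\psi\big((x-z_i)/h\big).$$
The summands have disjoint supports inside $Z=[3/8,5/8]^d$. We have
$$\|F_\theta\|_{H^u(\mathbb G)}\le Ch^{d/2-u}|\theta|\qquad(|u|\le2r).\tag{2}$$
For $u=2r$ this follows by scaling. For $u=-2r$, write $F_\theta$ as $h^{2r}(-\nabla^2)^r$ applied to the same array built from $\psi_0$. Hölder's inequality on the Fourier side gives the intermediate orders.

The function $\psi$ is orthogonal to polynomials of degree below $2r$. Scaling and Taylor's theorem therefore give, for $u\in\{\nu_1,\nu_2\}$,
$$\|F_\theta\|_{C^u}\le Ch^{-u}|\theta|_\infty,\qquad |\langle F_\theta,g\rangle|\le Ch^{d+u}|\theta|_1\|g\|_{C^u}.\tag{3}$$

A noisy query to $F_\theta$ can be simulated from one *coordinate query* $\theta_i+N(0,1)$: multiply by the value of the bump and add independent noise.

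### A.2 From Testing to Regret

Put $h_1=R^{-1/(\nu_1+d)}$ and $\Delta=c_1h_1^{\nu_1}$. In $Z_1=[7/8,15/16]^d$, place $M_1\asymp h_1^{-d}$ disjointly supported copies $g_1,\dots,g_{M_1}$ of a nonnegative smooth bump, scaled to width $h_1$ and height $2\Delta$. Their norms in $H^{s_1}$ and $C^{\nu_1}$ are $O(c_1)$, and $R\Delta=c_1h_1^{-d}$. Fix $c_1$ so small that, for large $R$,
$$g_i\in\tfrac13\mathcal F_1,\qquad M_1\ge2048R\Delta.$$

Fix smooth functions $\varphi_0,\varphi$ with values in $[0,1]$. The first is supported in $[1/16,1/8]^d$ and has maximum $1$. The second is supported in $[1/4,3/4]^d$ and equals $1$ on $Z$. For a constant $b>0$, put
$$f_0=\Delta\varphi_0-b\varphi,\qquad n=\lceil32R/b\rceil.$$
Any fixed Sobolev or Hölder norm of $f_0$ is as small as desired when $b$ is small and $R$ is large. We always arrange that $f_0\in\frac13\mathcal F_1$.

**Lemma 8.** Let $\rho\ge c\rho_q(R)$ for a fixed $c>0$. Let $\Pi,\Pi'$ be priors on functions $F$ supported in $Z$ with $|F|\le b/2$. Suppose that:

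1. Under $\Pi$, almost surely $f_0+F\in\mathcal F_2$.
2. Under $\Pi'$, almost surely $F\in\frac13\mathcal F_1$ and $\mathrm{dist}_q(f_0+F,\mathcal F_2)\ge2\rho$.
3. For every procedure making at most $n$ adaptive noisy queries to $F$, the transcript laws under $\Pi$ and $\Pi'$ are within $1/8$ in total variation.

Then, for large $R\le T^{\beta(\nu_1)}$, regret at most $R$ on $\mathcal F_2$ forces worst-case regret at least $T\Delta/4$ on $\mathcal F_1^q(\rho)$.

*Proof.* We have $\|g_i\|_q\le CR^{-(\nu_1+d/q)/(\nu_1+d)}=o(\rho)$. Hence $f_0+F+g_i\in\mathcal F_1^q(\rho)$ under $\Pi'$.

Put $n_1=\lceil16R/\Delta\rceil\le32R/\Delta$. Halt the algorithm just before it exceeds $n$ queries in $Z$ or $n_1$ queries in $Z_1$. Consider three laws of the halted transcript:

- $P$, for reward $f_0+F$ with $F\sim\Pi$;
- $P'$, for reward $f_0+F$ with $F\sim\Pi'$;
- $P_i'$, for reward $f_0+F+g_i$ with $F\sim\Pi'$.

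Under $P$, a query in $Z$ costs at least $b/2$ and a query in $Z_1$ costs $\Delta$. By Markov's inequality, the probability of halting is at most $1/16+1/16$. The halted run can be simulated with $n$ queries to $F$, so $\mathrm{TV}(P,P')\le1/8$.

Let $N_i$ count the queries in the support of $g_i$. Since $\sum_iN_i\le n_1$, some $i$ satisfies
$$\mathbb E_{P'}N_i\le n_1/M_1\le1/(64\Delta^2).$$
Conditioning on $F$ and using the chain rule gives $\mathrm{KL}(P'\|P_i')\le2\Delta^2\,\mathbb E_{P'}N_i\le1/32$. By Pinsker's inequality, $\mathrm{TV}(P',P_i')\le1/8$. Also $T\Delta^2\ge c_1^2R^{d/(\nu_1+d)}$, so $P'(N_i>T/2)\le1/8$ for large $R$.

Under $P_i'$, therefore, with probability at least $1/2$ the run is not halted and $N_i\le T/2$. Every query outside the support of $g_i$ costs at least $\Delta$. The average regret is thus at least $T\Delta/4$. ∎

### A.3 Diffuse Correlations Are Hard to Detect

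**Lemma 9.** Let $\Gamma$ be a symmetric $M\times M$ matrix with $\|\Gamma\|\le1/2$ and entries bounded by $\gamma$ in absolute value. Suppose $n\gamma a^2\le1/2$. Let $P,P'$ be the transcript laws of $n$ adaptive coordinate queries when $\theta\sim N(0,a^2I)$ and $\theta\sim N(0,a^2(I+\Gamma))$, respectively. Then
$$\mathrm{KL}(P\|P')\le C(n\gamma a^2)^2\log(2M).$$

*Proof.* Fix a history. Let $D$ be the diagonal matrix of query counts, and let $y$ be the vector of sums of observations. Put $\Theta=a^2D(I+a^2D)^{-1}$. This matrix is diagonal, with entries in $[0,1]$ and trace at most $na^2$.

Write $\Sigma_0,\Sigma_0'$ for the prior covariances. The posterior covariances are
$$\Sigma=\Sigma_0(I+D\Sigma_0)^{-1}=a^2(I-\Theta),\qquad\Sigma'=(I+\Sigma_0'D)^{-1}\Sigma_0'.$$
The posterior means are $m=\Sigma y$ and $m'=\Sigma'y$. Since $I+\Sigma_0'D=(I+\Gamma\Theta)(I+a^2D)$,
$$\Sigma'-\Sigma=(I+\Sigma_0'D)^{-1}(\Sigma_0'-\Sigma_0)(I+D\Sigma_0)^{-1}=(I-\Theta)(I+\Gamma\Theta)^{-1}\Gamma\Sigma.$$

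Each row of $\Gamma\Theta$ has absolute sum at most $\gamma\,\mathrm{tr}\,\Theta\le1/2$. Hence $(I+\Gamma\Theta)^{-1}$ has norm at most $2$ on $\ell_\infty$, and
$$|m'-m|_\infty\le2|\Gamma m|_\infty,\qquad|\Sigma'_{ii}-\Sigma_{ii}|\le2\gamma a^2.$$

If coordinate $i$ is queried next, the predictive laws are $N(m_i,1+\Sigma_{ii})$ and $N(m_i',1+\Sigma_{ii}')$. Their divergence is at most
$$\tfrac12(m_i-m_i')^2+\tfrac12(\Sigma_{ii}-\Sigma_{ii}')^2\le2|\Gamma m|_\infty^2+2\gamma^2a^4.$$

Under $P$, this query changes only $m_i$, by a conditionally centred Gaussian of variance at most $a^4$. At every time up to $n$, each coordinate of $\Gamma m$ is therefore sub-Gaussian with variance proxy $n\gamma^2a^4$. It follows that $\mathbb E_P|\Gamma m|_\infty^2\le Cn\gamma^2a^4\log(2M)$. Summing over the $n$ queries completes the proof. ∎

### A.4 Estimating a Norm at the Parametric Rate

The estimator below splits its budget across precisions, in the manner of multilevel Monte Carlo (Giles, 2008).

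**Lemma 10.** Let $Sf(x)=\int f\,d\tau_x$, where the $\tau_x$ are known signed measures whose total variations satisfy $\int\|\tau_x\|^2dx\le\Lambda^2$, with $\Lambda\ge1$. Let $|f|\le A$ and $\varepsilon,\eta\in(0,1/2)$. Then $\|Sf\|_2$ can be estimated within $\varepsilon$, with probability $1-\eta$, using
$$C(\Lambda/\varepsilon)^2\log^3(\Lambda/\varepsilon)\log(1/\eta)$$
queries.

*Proof.* Draw $X$ with density proportional to $\|\tau_x\|^2$, and put $v=Sf(X)/\|\tau_X\|$. Then $\|Sf\|_2$ is a known multiple, at most $\Lambda$, of $(\mathbb Ev^2)^{1/2}$.

Given $X$, query a point drawn from $|\tau_X|/\|\tau_X\|$ and multiply the answer by the sign of $\tau_X$ there. This is an unbiased sample of $v$ with variance proxy $1+A^2$. After rescaling, assume that $|v|\le1$ and that the proxy is $1$. It suffices to estimate $\sqrt Q$, where $Q=\mathbb Ev^2$, within $\sqrt2\,\varepsilon$ using $C\varepsilon^{-2}\log^3(1/\varepsilon)\log(1/\eta)$ samples.

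*The estimator.* Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and $t_\ell=2^{-\ell}$ for $0\le\ell\le L$. A *batch of level $\ell$* is the mean of $\lceil8t_\ell^{-2}\log(2/t_L^2)\rceil$ fresh samples at $X$. Its conditional variance is at most $t_\ell^2$. It deviates from $v$ by more than $t_\ell/2$ with probability at most $t_L^2$.

Take batches of levels $0,1,\dots$ in turn. Let $\ell^*$ be the first level $\ell<L$ whose batch exceeds $t_\ell$ in absolute value, or $L$ if there is none.

A *trial of level $\ell$* draws a fresh $X$ and runs this procedure just long enough to decide whether $\ell^*=\ell$. It then takes two more batches $Y,Y'$ of level $\ell$ and returns
$$\xi_\ell=\mathbf 1\{\ell^*=\ell\}\,YY'.$$
A trial costs $O(Lt_\ell^{-2})$ samples, and $\sum_\ell\mathbb E\xi_\ell=Q$.

*The variance.* We claim that
$$\mathbb E[\xi_\ell^2\mid X]\le(v^2+t_\ell^2)^2\,\mathbb P(\ell^*=\ell\mid X)\le50\,t_\ell^2(v^2+t_L^2).$$
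There are three cases.

- If $|v|>3t_\ell$, then $\ell^*=\ell$ requires the batch of level $\ell-1$ to deviate. The middle expression is at most $4v^4t_L^2$.
- If $|v|<t_\ell/2$ and $\ell<L$, then the batch of level $\ell$ must deviate. The expression is at most $4t_\ell^4t_L^2$.
- Otherwise $v^2+t_\ell^2\le10t_\ell^2$ and $v^2+t_\ell^2\le5(v^2+t_L^2)$.

Average $\lceil200(L+1)t_\ell^2/\varepsilon^2\rceil$ independent trials at each level, and add the averages. This costs $O(L^3/\varepsilon^2)$ samples and gives an estimate $\hat Q$ with
$$\mathbb E\hat Q=Q,\qquad\mathrm{Var}\,\hat Q\le\varepsilon^2(Q+\varepsilon^2)/4.\tag{4}$$

With probability at least $3/4$, we have $|\hat Q-Q|\le\varepsilon\sqrt{Q+\varepsilon^2}$. Treating $Q\ge\varepsilon^2$ and $Q<\varepsilon^2$ separately gives $|\hat Q_+^{1/2}-Q^{1/2}|\le\sqrt2\,\varepsilon$. Take the median of $O(\log(1/\eta))$ repetitions. ∎

### A.5 Spectral Multipliers of the Matérn Kernel

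**Lemma 11.** Let $K$ be the integral operator of the Matérn-$\nu$ kernel on $L_2(\mathcal X)$, where $\nu=\nu_2$. Let $\Upsilon$ be smooth, zero on $[0,1/2]$ and constant on $[2,\infty)$. For every $\lambda>0$, the operator $\Upsilon(K/\lambda)$ satisfies the hypothesis of Lemma 10 with $\Lambda\le C\log(2+1/\lambda)$.

*Proof.* **Torus.** Put $h=(\lambda/c_\nu)^{1/(2s)}$. The operator has Fourier multiplier $m_h(h\omega)$, where
$$m_h(\xi)=\Upsilon\big((a_\nu^2h^2+|\xi|^2)^{-s}\big).$$
The function $t\mapsto\Upsilon(t^{-s})$ is smooth and compactly supported on $[0,\infty)$. Hence the $m_h$ have uniformly bounded supports and derivatives, so their inverse Fourier transforms are bounded in $L_1$. Rescaling and periodisation do not increase this norm. Thus $\Lambda\le C$.

**Interval.** Let $K^\circ$ be the torus operator, acting on $L_2[0,1]$. By Poisson summation, $E=K^\circ-K$ has kernel
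$$E(x,y)=\sum_{l\ge1}\big[\kappa_\nu(l+x-y)+\kappa_\nu(l-x+y)\big].$$
For $z>0$, $\kappa_\nu(z)$ is a multiple of $z^\nu\mathsf K_\nu(a_\nu z)$, where $\mathsf K_\nu$ is the modified Bessel function. It extends holomorphically to $\mathrm{Re}\,z>0$ and is bounded by $Ce^{-c|z|}$ on $|\arg z|\le\pi/4$.

Consider the intervals $[2^{-i-1},2^{-i}]$ for $1\le i\le p$, and their reflections about $1/2$. For each such interval $I$, the function $E(\cdot,y)$ is holomorphic and uniformly bounded on the concentric disc of radius $|I|$. Its Taylor polynomial of degree $p-1$ therefore approximates it on $I$ within $C2^{-p}$. The remaining values of $x$ form a set of measure $2^{-p}$, on which $E$ is bounded.

Hence, for some $p=O(\log(2+1/\lambda))$, we can write $E=E'+E''$ with
$$\mathrm{rank}\,E'\le2p^2,\qquad\|E''\|_{\rm HS}\le C2^{-p/2}\le\lambda,$$
where HS denotes the Hilbert–Schmidt norm.

Put $P=\lambda(K+\lambda)^{-1}$ and $P^\circ=\lambda(K^\circ+\lambda)^{-1}$. Both lie between $0$ and $I$, so $P-P^\circ=\lambda^{-1}PEP^\circ$ has operator norm at most $1$. The contribution of $E''$ has Hilbert–Schmidt norm at most $1$. The contribution of $E'$ therefore has operator norm at most $2$, and its rank is at most $2p^2$. Thus $\|P-P^\circ\|_{\rm HS}\le3p+1$.

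Finally, $\Upsilon(K/\lambda)=g(P)$ for the Lipschitz function $g(t)=\Upsilon(1/t-1)$. Using eigenbases $(\pi_i,e_i)$ and $(\pi_j^\circ,e_j^\circ)$ of $P$ and $P^\circ$,
$$\|g(P)-g(P^\circ)\|_{\rm HS}^2=\sum_{i,j}\big(g(\pi_i)-g(\pi_j^\circ)\big)^2|\langle e_i,e_j^\circ\rangle|^2\le C\|P-P^\circ\|_{\rm HS}^2.$$
An integral kernel $H$ on $[0,1]^2$ satisfies $\int\|H(x,\cdot)\|_1^2\,dx\le\|H\|_{\rm HS}^2$. The torus case and the triangle inequality now give $\Lambda\le Cp$. ∎

## B PROOFS OF RESULTS

### B.1 Proof of Theorem 2

Choose $b$ so that also $f_0\in\mathcal F_2$ for large $R$. Take $h\asymp R^{-1/(2\nu_1+d)}$ and $a=c_2h^{\nu_1}$. Let $\Pi$ be the point mass at $0$. Let $\Pi'$ be the law of $aF_{e_i}$, where $e_i$ is a uniformly random coordinate vector.

Condition 1 of Lemma 8 is immediate. By (2) or (3), $aF_{e_i}\in\frac13\mathcal F_1$ if $c_2$ is small. By convexity and the chain rule, the divergence between the transcript laws is at most $na^2/(2M)\le Cc_2^2/b$. This gives condition 3 for small $c_2$.

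By (2) or (3), every $g\in\mathcal F_2$ has $|\langle F_{e_i},g\rangle|\le Ch^{d+\nu_2}$. Also $\langle F_{e_i},f_0\rangle=0$, because $f_0$ is constant on $Z$. For large $R$, therefore,
$$\langle F_{e_i},f_0+aF_{e_i}-g\rangle\ge c_2\|\psi\|_2^2\,h^{d+\nu_1}-Ch^{d+\nu_2}\ge ch^{d+\nu_1}.$$
The norm of $F_{e_i}$ in the exponent conjugate to $q$ is at most $Ch^{d-d/q}$. Hölder's inequality gives
$$\mathrm{dist}_q(f_0+aF_{e_i},\mathcal F_2)\ge ch^{\nu_1+d/q}\ge c'\rho_q(R).$$
Lemma 8 completes the proof. ∎

### B.2 Proof of Theorem 3

**Kernel construction.** Let $w_0=1/\hat\kappa_{\nu_2}$, and let $W_0$ be the Fourier multiplier on $\mathbb G$ with symbol $w_0$. We use the scales $h_j=\zeta^j$ for $j\ge1$, where $\zeta\le1/16$ is a small power of two fixed below.

Fix a scale $h=h_j$. Since $N$ is a power of two, the Rudin–Shapiro signs $\sigma_0,\dots,\sigma_{N-1}$ satisfy $|\sum_l\sigma_le^{ilt}|\le\sqrt{2N}$ for all $t$ (Rudin, 1959). Hence $|\sum_{|l|<N}\sigma_{|l|}e^{ilt}|\le4\sqrt N$. For $z\in\mathbb Z^d$ with $|z|_\infty<N$, put
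$$\gamma_z=\pm\frac12\prod_{l=1}^d\frac{\sigma_{|z_l|}}{4\sqrt N},\qquad p_j(\xi)=\sum_z\gamma_ze^{-iz\cdot\xi},\qquad\Gamma=(\gamma_{i-i'})_{i,i'},$$
with one overall sign for each scale.

The polynomial $p_j$ is real and even, and $|p_j|\le1/2$. Therefore $\|\Gamma\|\le1/2$. Every entry of $\Gamma$ has absolute value $\gamma=\frac124^{-d}M^{-1/2}$, so $\mathrm{tr}\,\Gamma^2=c_dM$ for a constant $c_d>0$.

Define a symmetric matrix $G_0$ by $\langle F_\theta,W_0F_\theta\rangle=h^{d-2s}\theta^\top G_0\theta$. Choose the overall sign so that $\mathrm{tr}(G_0\Gamma)\ge0$. Now set
$$v_j(\omega)=h_j^{-2s}\,\hat\psi(h_j\omega)^2\,p_j(h_j\omega),\qquad w=w_0+\delta'\sum_{j\ge1}v_j,\qquad\hat\kappa=1/w.$$

Both $\hat\psi(\xi)^2$ and its gradient are bounded by $C|\xi|^{2s}\min(|\xi|,|\xi|^{-1})$. Summing over scales gives $\sum_j|v_j|\le Cw_0$. A small $\delta'>0$ therefore gives the required bounds on $\hat\kappa$.

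On the line, Bernstein's inequality gives $|h_jp_j'|\le1$, so also $|w'|\le Cw_0$. Then $\hat\kappa\in H^1(\mathbb R)$, which implies $\kappa\in L_1(\mathbb R)$.

Let $W$ and $V_j$ be the multipliers with symbols $w$ and $v_j$. The RKHS norm on $\mathbb G$ is $\|F\|_W=\langle F,WF\rangle^{1/2}$. On the interval, the RKHS norm is the least $W$-norm of an extension.

**The norm of an array.** The operator $V_j$ is convolution with a function supported in $[-1/8,1/8]^d$. The fourfold convolution $\psi^{*4}$ vanishes at nonzero lattice points, and $c_\psi=\psi^{*4}(0)=\|\psi*\psi\|_2^2$ is positive. For an array at scale $h=h_j$, this gives exactly
$$\langle F_\theta,V_jF_\theta\rangle=c_\psi h^{d-2s}\,\theta^\top\Gamma\theta.$$

For $l<j$ use $|v_l|\le Ch_l^{-2s}$, and for $l>j$ use $|v_l|\le Ch_l^{2s}|\omega|^{4s}$. By (2) with $u=0$ and $u=2s$, respectively,
$$|\langle F_\theta,V_lF_\theta\rangle|\le C\zeta^{2s|l-j|}h^{d-2s}|\theta|^2,$$
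with $C$ independent of $\zeta$. Consequently $\|F_\theta\|_W^2=h^{d-2s}\theta^\top G\theta$, where
$$G=G_0+\delta'c_\psi\Gamma+\delta'G_1,\qquad\|G_1\|\le C\zeta^{2s},\qquad0\preceq G\preceq CI.$$
Fix $\zeta$ so small that, at every scale,
$$\mathrm{tr}(G\Gamma)\ge\delta'(c_\psi c_d-C\zeta^{2s})M\ge cM.\tag{5}$$

**The priors.** Let $B$ be the radius of $\mathcal F_2$. Take $\theta\sim N(0,a^2I)$ under $\Pi$ and $\theta\sim N(0,a^2(I+\Gamma))$ under $\Pi'$. The means of $\|F_\theta\|_W^2$ are
$$e=a^2h^{d-2s}\,\mathrm{tr}\,G,\qquad e'=a^2h^{d-2s}\,\mathrm{tr}\big(G(I+\Gamma)\big).$$
By (5), $\sqrt e\le(1-8\tau)\sqrt{e'}$ for a constant $\tau\in(0,1/8)$ independent of the scale. Choose $a$ so that $\sqrt{e'}=(1+4\tau)B$. Then $a\asymp h^s$ and $\sqrt e\le(1-4\tau)B$. Choose $b$ so that also $\|f_0\|_W\le\tau B$ for large $R$.

Under both priors, $\|F_\theta\|_W^2$ has variance $O(1/M)$. With probability tending to one as $h\to0$, we thus have
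$$\|F_\theta\|_W\le(1-3\tau)B\ \text{ under }\Pi,\qquad\|F_\theta\|_W\ge(1+3\tau)B\ \text{ under }\Pi'.$$
Also with probability tending to one, $|\theta|^2\le2a^2M$ and $|\theta|_\infty\le b/2$. Condition each prior on these events.

Condition 1 of Lemma 8 now holds. By (2), $\|F_\theta\|_{H^{s_1}}\le Ch^{s-s_1}$, so $F_\theta\in\frac13\mathcal F_1$ for small $h$.

**Separation.** Draw $F$ from $\Pi'$. Let $g\in\mathcal F_2$, extended to $\mathbb G$ with $\|g\|_W\le B$. Then
$$\langle WF,f_0+F-g\rangle_{L_2(\mathbb G)}\ge\|F\|_W\big(\|F\|_W-\tau B-B\big)\ge2\tau B^2.\tag{6}$$

In the interval case, we must bound the contribution to (6) from outside $\mathcal X$. There $f_0+F=0$, and $WF=W_0F$ because each $V_lF$ is supported in $[1/4,3/4]$. For an integer $k>2s+1$, the derivative $w_0^{(k)}$ is integrable. The convolution kernel of $W_0$ is therefore $O(|x|^{-k})$ away from the origin. The contribution is thus at most $C\|F\|_1\|g\|_{L_2(\mathbb R)}=o(1)$.

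By (2), $\|WF\|_2\le C\|F\|_{H^{2s}}\le Ch^{-s}$. Applying Cauchy–Schwarz on $\mathcal X$ in (6) gives
$$\mathrm{dist}_2(f_0+F,\mathcal F_2)\ge ch^s.$$

**Choice of scale.** Take the largest $h=h_j$ with $h^{2s+d/2}\le c_3/(R\sqrt{\log R})$. For large $R$, we then have $n\gamma a^2\sqrt{\log(2M)}\le Cc_3$. If $c_3$ is small, Lemma 9 and Pinsker's inequality bound the total variation for the unconditioned priors by $1/16$. Conditioning adds $o(1)$, so condition 3 holds.

Since $h^s\asymp(R\sqrt{\log R})^{-2s/(4s+d)}$, which exceeds $R^{-1/2}$ for large $R$, Lemma 8 applies. ∎

### B.3 Proof of Theorem 4

**Bands.** Let $B$ be the radius of $\mathcal F_2$. Let $K$ be the kernel's integral operator, with eigenvalues $\mu_i>0$. In its eigenbasis, the squared RKHS norm is $\sum_if_i^2/\mu_i$.

Take a smooth nondecreasing $\vartheta$ that equals $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$. Put
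$$\Phi(t)=\cos\vartheta(t),\qquad\Psi(t)=\Phi(t)\sin\vartheta(2t).$$
Then $\Psi$ is supported in $[1/2,2]$, and $\Psi(t)^2=\Phi(t)^2-\Phi(2t)^2$.

Let $\lambda_j=2^{-j}\|K\|$. Let $J=O(\log(1/\varepsilon))$ be the least positive integer with $2\lambda_JB^2\le\varepsilon^2$. Define $\Psi_j=\Psi(K/\lambda_j)$ for $0\le j<J$, and $\Psi_J=\Phi(K/\lambda_J)$. Telescoping gives $\sum_{j\le J}\Psi_j^2=I$.

For $j<J$, put $S_j=(K/\lambda_j)^{-1/2}\Psi_j$ and $u_j=\|S_jf\|_2$, and note that $\|\Psi_jf\|_2^2\le2u_j^2$. Put $u_J=\|\Psi_Jf\|_2$. Every $f\in\mathcal F_2$ satisfies
$$\sum_{j<J}u_j^2/\lambda_j\le B^2,\qquad u_J\le\varepsilon.$$

Suppose that we have estimates with $|\hat u_j-u_j|\le\varepsilon$. Then every $f\in\mathcal F_2$ passes the check
$$\sum_{j<J}(\hat u_j-\varepsilon)_+^2/\lambda_j\le B^2.\tag{7}$$

Conversely, suppose that (7) holds. Put $t_j=(1-2\varepsilon/u_j)_+$ for $j<J$, with $t_j=0$ if $u_j=0$, and put $t_J=0$. Let $g=\sum_jt_j\Psi_j^2f$. Jensen's inequality in each eigendirection bounds the squared RKHS norm of $g$ by
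$$\sum_{j<J}t_j^2u_j^2/\lambda_j=\sum_{j<J}(u_j-2\varepsilon)_+^2/\lambda_j\le B^2.$$
Thus $g\in\mathcal F_2$. Applying Jensen's inequality to $f-g=\sum_j(1-t_j)\Psi_j^2f$ gives
$$\mathrm{dist}_2(f,\mathcal F_2)^2\le\sum_{j\le J}(1-t_j)^2\|\Psi_jf\|_2^2\le8J\varepsilon^2+u_J^2.\tag{8}$$

**Part (a).** Lemma 11 applies to each $S_j$ and to $I-\Psi_J$. The identity operator corresponds to $\tau_x=\delta_x$. Lemma 10 therefore estimates all of $u_0,\dots,u_J$ within $\varepsilon$, with total failure probability $\eta$, using $C\varepsilon^{-2}\log^C(1/\varepsilon)\log(1/\eta)$ queries.

Accept if (7) holds and $\hat u_J\le2\varepsilon$. When the estimates are accurate, members of $\mathcal F_2$ are accepted. By (8), acceptance implies distance at most $\varepsilon\sqrt{8J+9}$. Reducing $\varepsilon$ by a logarithmic factor proves (a).

**Part (b).** By norm equivalence, $\mu_i\le Ci^{-2s/d}$. For $j<J$, the operator $H=S_j^2$ therefore has norm at most $2$ and rank at most $D=C\varepsilon^{-d/s}$.

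Query $m$ independent uniform points $x_t$, with answers $y_t$, and form
$$\hat Q=\frac1{m(m-1)}\sum_{t\ne t'}H(x_t,x_{t'})\,y_ty_{t'}.$$
Its mean is $u_j^2$. The variance formula for U-statistics gives
$$\mathrm{Var}\,\hat Q\le C\Big(\frac{\|Hf\|_2^2}m+\frac{\|H\|_{\rm HS}^2}{m^2}\Big)\le C\Big(\frac{u_j^2}m+\frac D{m^2}\Big).$$
Taking $m=C\sqrt D/\varepsilon^2=O(\varepsilon^{-2-d/(2s)})$ gives (4) with $Q=u_j^2$ and with $\varepsilon/\sqrt2$ in place of $\varepsilon$. Taking medians supplies the estimates for (7).

To control $u_J$, choose a Matérn ball $\mathcal M$ with $\mathcal F_2\subset\mathcal M\subset C\mathcal F_2$. Accept if (7) holds and the test of part (a) for $\mathcal M$ accepts.

Outside the failure events, members of $\mathcal F_2$ are accepted. Acceptance implies that $f$ is within $\varepsilon$ of $C\mathcal F_2$, so $u_J\le(1+C)\varepsilon$. Apply (8) and adjust $\varepsilon$ and $\eta$ as before. ∎

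### B.4 Proofs of Theorem 5 and Corollary 6

Let $A$ bound all functions in $\mathcal F_1\cup\mathcal F_2$. Run the test with $\eta=1/T$ and $\varepsilon=R^{-\chi^*}\log^CT$, with $C$ so large that it uses at most $R/(4A)$ queries. If it accepts, run $\mathcal A_2$ for the remaining rounds. Otherwise run $\mathcal A_1$.

Testing costs at most $R/2$. A wrong decision costs at most $2AT\eta\le R/2$ in expectation. This proves the $L_2$ statement.

For $q>2$, use the interpolation inequalities
$$\|u\|_\infty\le C\|u\|_2^{\nu_1/s_1}\|u\|_{H^{s_1}}^{1-\nu_1/s_1},\qquad\|u\|_q\le\|u\|_2^{2/q}\|u\|_\infty^{1-2/q}.$$
Both balls are bounded in $H^{s_1}$. For $f\in\mathcal F_1$, it follows that
$$\mathrm{dist}_q(f,\mathcal F_2)\le C\,\mathrm{dist}_2(f,\mathcal F_2)^{(\nu_1+d/q)/s_1}.$$
Since $2s_1=2\nu_1+d$, the $L_q$ statement follows from the $L_2$ statement with $\chi^*=1/2$.

The first part of Corollary 6 is Theorem 2 or 3 with $R=T^\beta\log^CT$. The second is Theorem 5 with $R=T^\beta$ and $U_i=\tilde O(T^{\beta(\nu_i)})$. ∎

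### B.5 Proof of Theorem 7

**Part (a).** Let $P_h$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\alpha\rceil$ on cubes of side $h$. Every $g\in\mathcal F_2$ satisfies $\|g-P_hg\|_2\le Ch^\alpha$ (Dupont and Scott, 1980, or Taylor's theorem in the Hölder case). Choose $h\asymp\varepsilon^{1/\alpha}$ so that this is at most $\varepsilon$.

From $m$ uniform queries, form $\hat f=m^{-1}\sum_ty_tP_h(\cdot,x_t)$. Then $\mathbb E\|\hat f-P_hf\|_2^2\le Ch^{-d}/m$. With $m=C\varepsilon^{-2-d/\alpha}$, the error is at most $\varepsilon$ with probability $7/8$. Lemma 10 applies to $I-P_h$ with $\Lambda\le C$, and estimates $\|f-P_hf\|_2$ within $\varepsilon$ with probability $7/8$.

Accept if this estimate and $\mathrm{dist}_2(\hat f,\mathcal F_2)$ are both at most $2\varepsilon$. When both estimates are accurate, members of $\mathcal F_2$ are accepted, and acceptance implies distance at most $6\varepsilon$. Rescale $\varepsilon$, take a majority vote, and argue as in Appendix B.4.

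**Part (b).** *A code.* We use a soft covering argument in the style of Cuff (2016). For large $M$, there is a list $\mathcal C$ of $\lceil e^{M/64}\rceil$ vectors in $\{\pm1\}^M$ such that
$$L(m):=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\prod_i(1+m_ix_i)\ge\frac{31}{32}\quad\text{for all }m\in[-1,1]^M\text{ with }|m|^2\le\frac M{128}.\tag{9}$$

To see this, draw the vectors independently and uniformly. For fixed $m$, the summands are nonnegative, with mean $1$ and second moment at most $e^{M/128}$. The lower-tail inequality for nonnegative variables gives
$$\mathbb P\big(L(m)<63/64\big)\le\exp(-ce^{M/128}).$$
Rounding the coordinates of $m$ towards zero to multiples of $4^{-M}$ changes $L$ by at most $M2^{-M}$. A union bound over the $2^{O(M^2)}$ rounded vectors proves (9).

*Indistinguishability.* Consider $n$ adaptive coordinate queries to $\theta=ax$. Let $P$ be the transcript law when $x$ is uniform on $\mathcal C$, and $P'$ the law when $x$ is uniform on $\{\pm1\}^M$.

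Under $P'$, the posterior of $x$ is a product measure, with some mean $m$. Bayes' rule gives $dP/dP'=L(m)$. The mutual information between $x$ and the transcript is at most $na^2/2$. By Pinsker's inequality in each coordinate, it is at least $\mathbb E_{P'}|m|^2/2$. Hence, by (9) and Markov's inequality,
$$\mathrm{TV}(P,P')=\mathbb E_{P'}\big(1-L(m)\big)_+\le\frac1{32}+\frac{128na^2}M.\tag{10}$$

*The norm.* Use scales $h_j=\zeta^j$, with $\zeta$ a small power of two, and choose a code $\mathcal C_j$ at each scale. Write $F_x^j$ for the array at scale $h_j$. Let $\mathcal B$ be the standard unit ball of $H^{s_2}$ or $C^{\nu_2}$.

By (2) and (3), the functions $h_j^\alpha F_x^j$ are uniformly bounded in the standard norm. For sign vectors $x,x'$ and $g\in\mathcal B$, we also have
$$\langle F_x^j,F_{x'}^j\rangle=c_0\frac{x\cdot x'}M,\qquad|\langle F_x^j,F_{x'}^l\rangle|\le C\zeta^{2r|j-l|},\qquad|\langle F_x^j,g\rangle|\le C_1h_j^\alpha,\tag{11}$$
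where $c_0=8^{-d}\|\psi\|_2^2$. Let $\mathcal F_2$ be the closure of
$$\frac{c_0}{4C_1}\mathcal B+\mathrm{conv}\{\pm h_j^\alpha F_x^j:\ j\ge1,\ x\in\mathcal C_j\}.$$
This set is symmetric, convex and bounded, and it contains a ball. It is therefore the unit ball of an equivalent norm.

*The priors.* Choose $b$ so that also $f_0\in\frac{c_0}{4C_1}\mathcal B$ for large $R$. Take the largest $h=h_j$ with $nh^{2\alpha}\le M/4096$, so that $h\asymp R^{-1/(2\alpha+d)}$. Both priors are laws of $F=h^\alpha F_x^j$.

Under $\Pi$, let $x$ be uniform on $\mathcal C_j$. This gives condition 1 of Lemma 8. Under $\Pi'$, let $x$ be uniform on $\{\pm1\}^M$, conditioned on $|x\cdot x'|\le M/4$ for all $x'\in\mathcal C_j$. By Hoeffding's inequality, this event fails with probability at most $2|\mathcal C_j|e^{-M/32}=o(1)$. Hence (10) gives condition 3.

The norm of $F$ in the rough space is $O(h^{\nu_2-\nu_1})$, and $\|F\|_\infty=h^\alpha$. Both tend to zero, so only the separation remains to be checked.

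Fix $\zeta$ so small that $C\zeta^{2r-\alpha}\le c_0/4$. Under $\Pi'$, (11) then gives $\langle F_x^j,g\rangle\le c_0h^\alpha/2$ for every $g\in\mathcal F_2$. On the other hand, $\langle F_x^j,f_0+F\rangle=c_0h^\alpha$ and $\|F_x^j\|_2=\sqrt{c_0}$. Therefore
$$\mathrm{dist}_2(f_0+F,\mathcal F_2)\ge\tfrac12\sqrt{c_0}\,h^\alpha\asymp R^{-\alpha/(2\alpha+d)},$$
and Lemma 8 completes the proof. ∎
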